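\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\DD}{\Delta^{FSLN}(\Theta)}
\newenvironment{pf}[1][Proof]{\par\noindent\textsc{#1. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\textsc{Rationalizable Screening with Discrete Contracts:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Francetich and Schipper characterize the $\Delta$-O rationalizable menus of a screening game with finitely many integer contracts and marginal costs slightly below the integers. We give a short, self-contained proof of their theorem. One inequality bounds the profit from every menu, and one explicit tariff attains the bound. The proof uses no first-order conditions, constraint reduction, strict monotonicity, or generic uniqueness, and none of the four original assumptions on the principal's valuation. It does require the transfer grid to be long enough to contain the menus that the theorem names. This requirement is tacit in the original. We show that, under the original assumptions, the characterization is false whenever the requirement fails.
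\end{abstract}

\section{Introduction}

A principal (she) buys output from an agent (he) who privately knows his marginal cost. She posts a menu of quantity--transfer pairs, and he picks one or walks away. Francetich and Schipper (2025a), henceforth FS, study this game when quantities and transfers are bounded integers and each cost lies just below an integer. Their solution concept, \textit{$\Delta$-O rationalizability}, asks that a menu be a best reply throughout an open set of beliefs over types. These beliefs must have full support, be strictly log-concave, and make every type worth serving.

The main theorem of FS, their Theorem~2, says that elimination ends after two rounds and identifies the surviving menus. Up to contracts that nobody picks, they are the menus given by the familiar virtual-cost formula on an open set of such beliefs.

The original proof starts from a program with strict incentive constraints. It reduces these to local constraints, solves the reduced program through discrete first-order conditions, and shows that the quantities are strictly monotone. It then identifies the solutions with those of the program with weak constraints, and finally shows that they are generically unique and locally constant in the belief. Three observations allow us to leave this route.

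The first is that no constrained program has to be solved. The integer part of the agent's payoff is what he would earn if his cost were rounded up. Revealed preference therefore gives a lower bound on the transfers chosen from an \emph{arbitrary} menu, and so an upper bound on profit. The best replies are the cases of equality.

The second is that all incentives can be checked at once. Given quantities $q_1\geq\cdots\geq q_m$ for the $m$ types, pay $\sum_j\min\{x,q_j\}$ for $x$ units. The price of each unit is then the number of types who are meant to supply it. That price exceeds the cost of exactly those types.

The third is that neither pooling nor multiplicity does any harm. Two types who receive the same contract may both strictly prefer it to every other contract. Moreover, once best replies are known belief by belief, the open sets in the theorem are simply the open sets in the solution concept. As a result, we need none of the assumptions that FS place on the principal's valuation, not even concavity.

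One point of the statement needs repair. FS bound transfers by the same number as quantities, but the transfers in their formula can exceed this bound, as happens in their own Example~1. Their argument treats these transfers as available, and we assume so explicitly. This loses no generality: Under their assumptions, the characterization holds if and only if ours does (Proposition~\ref{sharp}). Thus, our proof covers every instance in which the original statement is true.

The tools that we use are classical. Bounding profit by virtual surplus goes back to Myerson (1981) and Baron and Myerson (1982). For finitely many types, see Malakhov and Vohra (2004), Bergemann and Pesendorfer (2007), and Elkind (2007), and for the duality view of the bound, Cai, Devanur, and Weinberg (2016) and Giannakopoulos and Hahn (2024). Pricing each unit separately is the approach of Goldman, Leland, and Sibley (1984) and Wilson (1993). The splitting of the agent's payoff into an integer and a fraction is taken from FS, who use it to exclude indifference. Our contribution is to show that these devices suffice for the theorem, and to determine when the bound on transfers invalidates it.

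The solution concept is due to FS. It builds on $\Delta$-rationalizability (Battigalli and Siniscalchi, 2003) and is extended to unawareness in Francetich and Schipper (2025b). We know of no earlier proof of the theorem other than that of its authors.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:menus} finds the principal's best replies, and Section~\ref{sec:rat} deduces the theorem; these two sections contain the whole proof. Section~\ref{sec:disc} recovers the comparison with equilibrium and discusses the assumptions. Appendix~\ref{app} shows that the condition on transfers is necessary.

\section{Model}\label{sec:model}

Fix integers $\gamma>b>m\geq1$ and $\bar t\geq b$. A \textit{contract} is a pair $(x,t)$ with quantity $x\in D:=\{0,\ldots,b\}$ and transfer $t\in\{0,\ldots,\bar t\}$. The model of FS is the case $\bar t=b$. A \textit{menu} is a nonempty set of contracts, and $\mathcal M$ is the set of menus. The set of types is $\Theta:=\{\theta_1,\ldots,\theta_m\}$, where $\theta_i:=i-1/\gamma$.

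The principal offers a menu $M$. Knowing his type, the agent picks an element of $M\cup\{\bm o\}$, where $\bm o:=(0,0)$ is his outside option. Payoffs are
\[
u_A((x,t),\theta):=t-\theta x,\qquad u_P(x,t):=v(x)-t,
\]
where $v:D\to\mathbb R$ is an arbitrary function.

For a full-support belief $p=(p_1,\ldots,p_m)$ over types, the \textit{virtual costs} are
\[
\varphi_i(p):=i+\frac{\sum_{j<i}p_j}{p_i}.
\]
As in FS, $\DD$ is the set of full-support beliefs that are strictly log-concave, $p_i^2>p_{i-1}p_{i+1}$ for $1<i<m$, and shut down no type, $v(1)-v(0)>\varphi_m(p)$. Topological terms refer to the hyperplane $\sum_ip_i=1$, in which this set is open.

We now describe the menus that appear in the theorem. Let
\[
Q_i(p):=\argmax_{x\in D}\,\{v(x)-\varphi_i(p)x\},\qquad Q(p):=Q_1(p)\times\cdots\times Q_m(p),
\]
and for $q\in D^m$ let
\[
\tau_i(q):=iq_i+\sum_{j>i}q_j,\qquad M_q:=\{(q_i,\tau_i(q)):i=1,\ldots,m\}.
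\]
A menu $M$ \textit{augments} $M_q$ if $M_q\subseteq M$ and no contract in $M\setminus M_q$ maximizes any type's payoff over $M$. Put
\[
\mathcal M^*(p):=\{M_q:q\in Q(p)\},\qquad
\mathcal M_s(p):=\{M\in\mathcal M: M\text{ augments }M_q\text{ for some }q\in Q(p)\}.
\]

\begin{ass}[Feasible transfers]\label{fit}
$\mathcal M^*(p)\subseteq\mathcal M$ for every $p\in\DD$.
\end{ass}

Since $0\leq\tau_i(q)\leq mb$, this holds for every $v$ when $\bar t\geq mb$.

For comparison, we record Assumptions~1--4 of FS, which we do \emph{not} impose. In terms of $w_x:=v(x)-v(x-1)$, $x=1,\ldots,b$, they read:
\begin{center}
\begin{tabular}{ll}
(V1) $v(0)=0$ and $w_1>\cdots>w_b>0$; \qquad & (V2) $w_{x+1}\geq w_x-1$ for all $x<b$;\\
(V3) $w_b<1$; & (V4) $w_x\neq1$ for all $x$.
\end{tabular}
\end{center}
Under (V1), our $\mathcal M_s(p)$ is the set of the same name in FS.\footnote{FS define $Q_i(p)$ by $w_{x+1}\leq\varphi_i(p)\leq w_x$, omitting the undefined inequality at either end of $D$. With decreasing $w$, this says that $v(y)-\varphi_i(p)y$ rises weakly up to $y=x$ and falls weakly afterwards, so the definitions agree. For finite $\gamma$, their transfer formulas reduce to $\tau_i$. Hence both their $\mathcal M^*_w(p)$ and their $\mathcal M^*_s(p)$ are our $\mathcal M^*(p)$.}

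\section{Optimal Menus}\label{sec:menus}

\subsection{Choices and Transfers}

We first bound the transfers that are chosen from any menu.

\begin{lem}[Revealed preference]\label{choice}
For every menu $M$, each type $\theta_i$ has a unique best element $\sigma(\theta_i,M)$ in $M\cup\{\bm o\}$. If these elements are $(q_i,t_i)$, $i=1,\ldots,m$, then $t_i\geq\tau_i(q)$ for all $i$.
\end{lem}

\begin{pf}
Since $0\leq x<\gamma$, the payoff $t-\theta_ix=(t-ix)+x/\gamma$ has integer part $t-ix$ and fractional part $x/\gamma$. The payoff thus determines the contract, which gives uniqueness. A best element also maximizes the integer part. With $(q_{m+1},t_{m+1}):=\bm o$, this yields
\[
t_j-t_{j+1}\geq j\,(q_j-q_{j+1}),\qquad j=1,\ldots,m.
\]
Summing over $j=i,\ldots,m$ gives $t_i\geq\tau_i(q)$.
\end{pf}

Say that a menu $M$ \textit{implements} $q\in D^m$ if $\sigma(\theta_i,M)=(q_i,\tau_i(q))$ for all $i$.

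\begin{lem}[Tariff]\label{tariff}
Let $b\geq q_1\geq\cdots\geq q_m\geq1$. A menu implements $q$ if and only if it augments $M_q$.
\end{lem}

\begin{pf}
Let $T(x):=\sum_{j=1}^m\min\{x,q_j\}$. Then $T(0)=0$ and $T(q_i)=\tau_i(q)$, so $M_q\cup\{\bm o\}$ lies on the graph of $T$. The price of the $x$-th unit is
\[
T(x)-T(x-1)=\#\{j:q_j\geq x\}\ \begin{cases}\ \geq i>\theta_i&\text{if }x\leq q_i,\\ \ \leq i-1<\theta_i&\text{if }x>q_i.\end{cases}
\]
Hence $q_i$ is the unique maximizer of $T(x)-\theta_ix$ on $D$, and $(q_i,\tau_i(q))$ is the best element of $M_q\cup\{\bm o\}$ for $\theta_i$.

If $M$ augments $M_q$, every type chooses within $M_q\cup\{\bm o\}$, so $M$ implements $q$. Conversely, let $M$ implement $q$. No type chooses $\bm o$, as $q_i\geq1$. So $(q_i,\tau_i(q))$ belongs to $M$ and is the unique maximizer there for $\theta_i$. Thus, $M$ augments $M_q$.
\end{pf}

\subsection{Monotonicity and Best Replies}

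The next step is the standard one from log-concavity to monotone quantities (see Bagnoli and Bergstrom, 2005, and Appendix~C of FS).

\begin{lem}[Monotonicity]\label{mono}
If $p\in\DD$ and $q\in Q(p)$, then $q_1\geq\cdots\geq q_m\geq1$.
\end{lem}

\begin{pf}
Fix $i<m$. By log-concavity, $p_j/p_{j+1}$ is nondecreasing in $j$, so $p_j/p_i\leq p_{j+1}/p_{i+1}$ for $j<i$. Summing over $j<i$ shows that $\varphi_i(p)<\varphi_{i+1}(p)$. The optimality of $q_i$ and of $q_{i+1}$ gives
\[
\varphi_i(p)(q_i-q_{i+1})\leq v(q_i)-v(q_{i+1})\leq\varphi_{i+1}(p)(q_i-q_{i+1}),
\]
whence $q_i\geq q_{i+1}$. Finally, $q_m\neq0$ because $v(1)-\varphi_m(p)>v(0)$.
\end{pf}

Write $\Pi(M,p):=\sum_ip_i\,u_P(\sigma(\theta_i,M))$ for the principal's expected profit against a rational agent.

\begin{prop}[Best replies]\label{best}
Under Assumption~\ref{fit}, $\argmax_{M\in\mathcal M}\Pi(M,p)=\mathcal M_s(p)$ for every $p\in\DD$.
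\end{prop}

\begin{pf}
Take any menu $M$, and let $(q_i,t_i):=\sigma(\theta_i,M)$. The coefficient of $q_i$ in $\sum_jp_j\tau_j(q)$ is $ip_i+\sum_{j<i}p_j=p_i\varphi_i(p)$. So, by Lemma~\ref{choice},
\begin{equation}\label{bound}
\Pi(M,p)\leq\sum_ip_i\bigl(v(q_i)-\tau_i(q)\bigr)=\sum_ip_i\bigl(v(q_i)-\varphi_i(p)q_i\bigr)\leq\sum_ip_i\max_{x\in D}\{v(x)-\varphi_i(p)x\}.
\end{equation}
The last expression does not depend on $M$. As all $p_i$ are positive, $M$ attains it if and only if $t_i=\tau_i(q)$ and $q_i\in Q_i(p)$ for all $i$, that is, if and only if $M$ implements an element of $Q(p)$. By Lemmas~\ref{tariff} and~\ref{mono}, this means $M\in\mathcal M_s(p)$. Such menus exist: For any $q\in Q(p)$, the set $M_q$ is a menu by Assumption~\ref{fit}, and it augments itself.
\end{pf}

\section{Rationalizable Screening}\label{sec:rat}

We recall the solution concept of FS. Let $S_A$ be the set of maps $s_A$ on $\Theta\times\mathcal M$ with $s_A(\theta,M)\in M\cup\{\bm o\}$; the map $\sigma$ of Lemma~\ref{choice} is one of them. A belief of the principal is a distribution $\beta$ on $\Theta\times S_A$. A menu is a \textit{best reply} to $\beta$ if it maximizes the $\beta$-expectation of $u_P(s_A(\theta,M))$ over $M\in\mathcal M$. A set of beliefs is \textit{m-open} if their marginals on $\Theta$ form an open subset of $\DD$.

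\begin{defin}[$\Delta$-O rationalizability]
Start from $R^0_P:=\mathcal M$ and $R^0_A:=S_A$. For $k\geq1$, let $B^k_P$ be the set of beliefs whose marginal on $\Theta$ lies in $\DD$ and which give probability one to $\Theta\times R^{k-1}_A$. Then:
\begin{itemize}
\item $R^k_P$ consists of the menus in $R^{k-1}_P$ that are best replies to all beliefs in some nonempty m-open subset of $B^k_P$;
\item $R^k_A$ consists of the $s_A\in R^{k-1}_A$ such that $s_A(\theta,M)$ maximizes $u_A(\cdot,\theta)$ over $M\cup\{\bm o\}$ for all $(\theta,M)$.
\end{itemize}
The $\Delta$-O rationalizable strategies are those in $R^\infty_P:=\bigcap_kR^k_P$ and $R^\infty_A:=\bigcap_kR^k_A$.
\end{defin}

The following is Theorem~2 of FS, with (V1)--(V4) removed and feasibility made explicit. Recall that $\gamma$ is finite, as it is in their theorem.

\begin{theo}[$\Delta$-O rationalizable menus]\label{main}
Let $v:D\to\mathbb R$ be arbitrary. Then $R^\infty_A=R^1_A=\{\sigma\}$ and $R^\infty_P=R^2_P$. Under Assumption~\ref{fit}, a menu $M$ belongs to $R^\infty_P$ if and only if there is a nonempty open $O\subseteq\DD$ with $M\in\mathcal M_s(p)$ for all $p\in O$.
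\end{theo}

\begin{pf}
\textbf{Agent.} By Lemma~\ref{choice}, $R^k_A=\{\sigma\}$ for all $k\geq1$.

\noindent\textbf{Principal.} It follows that
\[
B^1_P\supseteq B^2_P=B^3_P=\cdots=\{p\otimes\delta_\sigma:p\in\DD\},
\]
where $\delta_\sigma$ is the point mass at $\sigma$. A menu that is a best reply throughout a nonempty m-open subset of $B^2_P$ therefore survives every round, including the first. Its expected payoff under $p\otimes\delta_\sigma$ is $\Pi(M,p)$. Hence
\begin{equation}\label{robust}
R^\infty_P=R^2_P=\bigcup_{\substack{O\subseteq\DD\\ \text{nonempty, open}}}\ \bigcap_{p\in O}\ \argmax_{M\in\mathcal M}\Pi(M,p).
\end{equation}
Under Assumption~\ref{fit}, Proposition~\ref{best} replaces the set of maximizers by $\mathcal M_s(p)$.
\end{pf}

\section{Discussion and Conclusion}\label{sec:disc}

The comparison with equilibrium, Corollary~1 of FS, follows quickly. Given a common prior $p\in\DD$, FS call $(M^*,s_A)$ an \textit{equilibrium} if $M^*\in\mathcal M^*(p)$, the strategy $s_A$ is optimal at every $(\theta,M)$, and $s_A(\theta_i,M_q)=(q_i,\tau_i(q))$ for all $i$ and all $q\in Q(p)$. Under Assumption~\ref{fit}, Lemmas~\ref{choice}--\ref{mono} show that the equilibria are exactly the pairs $(M_q,\sigma)$ with $q\in Q(p)$.

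\begin{cor}
Let Assumption~\ref{fit} hold.
\begin{itemize}
\item[(i)] Suppose that $v(x)-x$ has a unique maximizer on $D$, as it does under (V1) and (V4). For each $M\in R^\infty_P$, there are a menu $M^*\subseteq M$ and a nonempty open $O\subseteq\DD$ such that $\sigma(\cdot,M)=\sigma(\cdot,M^*)$ and $(M^*,\sigma)$ is the only equilibrium for every $p\in O$.
\item[(ii)] If $(M^*,\sigma)$ is an equilibrium throughout a nonempty open $O\subseteq\DD$, then every menu $M$ that augments $M^*$ lies in $R^\infty_P$ and satisfies $\sigma(\cdot,M)=\sigma(\cdot,M^*)$.
\end{itemize}
\end{cor}

\begin{pf}
(i) Let $q$ list the quantities chosen from $M$. By Theorem~\ref{main} and Lemmas~\ref{tariff} and~\ref{mono}, $q\in Q(p)$ throughout a nonempty open $O_0\subseteq\DD$, and both $M$ and $M^*:=M_q\subseteq M$ implement $q$. Since $\varphi_1(p)=1$, the set $Q_1(p)$ is a singleton. If $i\geq2$ and $Q_i(p)$ contains $x\neq y$, then
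\[
\sum_{j<i}p_j=\left(\frac{v(x)-v(y)}{x-y}-i\right)p_i.
\]
There are finitely many such equations. Each fails at $(1,0,\ldots,0)$ and so defines a proper affine subspace of the hyperplane $\sum_ip_i=1$. Removing these subspaces from $O_0$ leaves a nonempty open set $O$ on which $Q(p)=\{q\}$.

(ii) By definition, $M\in\mathcal M_s(p)$ for all $p\in O$. Apply Theorem~\ref{main} and Lemmas~\ref{tariff} and~\ref{mono}.
\end{pf}

Table~\ref{tab} sets the two proofs of the theorem side by side.

\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
Step & In FS & Here\\ \hline
Unique choices of the agent & Proposition 4 & Lemma~\ref{choice}\\
Transfers and incentives & Propositions B1--B6, Claim B1 & Lemmas~\ref{choice} and~\ref{tariff}\\
Weak monotonicity & Proposition 2, Appendix C & Lemma~\ref{mono}\\ \hline
Discrete concave optimization & Appendix A & Not needed\\
Strict monotonicity & Proposition 3 & Not needed\\
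Weak versus strict program & Observation 1 & Not needed\\
Multiplicity and genericity & Propositions 1 and 6 & Not needed\\
Computation of $R^1_P$ & Proof of Theorem 2 & Not needed\\ \hline
Conditions (V1)--(V4) & Assumed & Not needed\\
Feasible transfers & Tacit & Assumption~\ref{fit}
\end{tabular}
\caption{What each proof of the rationalizability theorem uses.\label{tab}}
\end{table}

Finally, we return to Assumption~\ref{fit}. Under the conditions of FS, it is exactly what the characterization needs, and it can be read off the primitives. Let $e_i:=\#\{x\in\{1,\ldots,b\}:w_x>i\}$ be the number of units that the principal values above $i$.

\begin{prop}[Feasibility is necessary]\label{sharp}
Under (V1)--(V4), the characterization of $R^\infty_P$ by the sets $\mathcal M_s(p)$ in Theorem~\ref{main} holds if and only if Assumption~\ref{fit} does. If $w_1\leq m$, the assumption is vacuous. If $w_1>m$, it is equivalent to $e_1+\cdots+e_m\leq\bar t$.
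\end{prop}

\begin{pf}
See Appendix~\ref{app}.
\end{pf}

\begin{ex}
Example~1 of FS has $m=3$, $b=\bar t=50$, $\gamma=100$, and $v(x)=50x-x^2/2$. Here $w_x=50.5-x$, so (V1)--(V4) hold. For $p\in\DD$, every $q\in Q(p)$ has $q_1=49$ and $q_2,q_3\geq1$, so that $\tau_1(q)>50$. Thus, $\mathcal M_s(p)$ is always empty. Since $e_1+e_2+e_3=49+48+47=144$, the characterization fails, and it is restored by taking $\bar t\geq144$.

The case $\bar t=b$ is not always affected. With $m=2$, $b=\bar t=3$, and $v(x)=3x-x^2/2$, conditions (V1)--(V4) hold, $w_1>m$, and $e_1+e_2=3$, so Assumption~\ref{fit} is satisfied. \hfill$\Box$
\end{ex}

\appendix

\section{The Bound on Transfers}\label{app}

This appendix is not used in the proof of Theorem~\ref{main}. The idea is that a principal who is short of funds, and who finds the most efficient type unlikely, economizes on that type's quantity. The virtual-cost formula never does so.

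\medskip
\begin{pf}[Proof of Proposition~\ref{sharp}]
If $w_1\leq m$, then $\DD$ is empty because $\varphi_m(p)\geq m$. Assumption~\ref{fit} is then vacuous, and Theorem~\ref{main} applies. From now on, let $w_1>m$.

Take $p\in\DD$ and $q\in Q(p)$. We have $\varphi_1(p)=1$ and $\varphi_i(p)>i$ for $i\geq2$, so (V1) and (V4) give
\begin{equation}\label{ebound}
q_1=e_1,\qquad q_i\leq e_i\quad\text{for }i\geq2.
\end{equation}
For any nonincreasing $q$, the largest transfer in $M_q$ is $\tau_1(q)=\sum_jq_j$. Hence $\sum_je_j\leq\bar t$ implies Assumption~\ref{fit}, which implies the characterization. It remains to show that the characterization fails when $\sum_je_j>\bar t$.

In that case $m\geq2$, since $e_1\leq b\leq\bar t$. From $w_1>m$ and (V3) we get $1\leq e_m\leq\cdots\leq e_2<b$. By (V2), $w_{e_2+1}\geq w_{e_2}-1>1$, so $e_1>e_2$. Consider the open set
\[
U:=\left\{p\in\DD:\ p_i\bigl(w_{e_i}-\varphi_i(p)\bigr)>p_1w_1\text{ for }i=2,\ldots,m\right\}.
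\]
To see that it is nonempty, take $p_i$ proportional to $\varepsilon^{(m-i)^2}$ with $0<\varepsilon<1$. This belief is strictly log-concave. As $\varepsilon\to0$, we have $p_j/p_i\to0$ for $j<i$, and so $\varphi_i(p)\to i$. Since $w_1>m$ and $w_{e_i}>i$, the belief lies in $U$ for small $\varepsilon$.

The finitely many sets $\{p\in U:M\text{ maximizes }\Pi(\cdot,p)\}$, $M\in\mathcal M$, are closed in $U$ and cover it. One of them therefore has nonempty interior. The corresponding menu $M$ lies in $R^\infty_P$ by~\eqref{robust}, which does not rely on Assumption~\ref{fit}. We show that $M\notin\mathcal M_s(p')$ for every $p'\in\DD$.

Suppose instead that $M$ augments $M_q$ with $q\in Q(p')$. By Lemmas~\ref{tariff} and~\ref{mono}, $M$ implements $q$. Moreover, $\sum_jq_j=\tau_1(q)\leq\bar t<\sum_je_j$. So there is a least $i$ with $q_i<e_i$, and by~\eqref{ebound}, $i\geq2$ and $q_j=e_j$ for $j<i$. Obtain $q'$ from $q$ by moving one unit from $q_1$ to $q_i$. Since $e_1-1\geq e_2\geq\cdots\geq e_i\geq q_i+1$, the vector $q'$ is again nonincreasing and positive. It has the same sum as $q$, so $M_{q'}$ is a menu, and $M_{q'}$ implements $q'$ by Lemma~\ref{tariff}. By the equality in~\eqref{bound}, for every $p\in U$,
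\begin{align*}
\Pi(M_{q'},p)-\Pi(M,p)&=p_i\bigl(w_{q_i+1}-\varphi_i(p)\bigr)-p_1(w_{e_1}-1)\\
&\geq p_i\bigl(w_{e_i}-\varphi_i(p)\bigr)-p_1w_1>0.
\end{align*}
This contradicts the choice of $M$.
\end{pf}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \textit{Economic Theory} 26, 445--469.
\item Baron, D. P. and R. B. Myerson (1982). Regulating a monopolist with unknown costs. \textit{Econometrica} 50, 911--930.
\item Battigalli, P. and M. Siniscalchi (2003). Rationalization and incomplete information. \textit{Advances in Theoretical Economics} 3, Article 3.
\item Bergemann, D. and M. Pesendorfer (2007). Information structures in optimal auctions. \textit{Journal of Economic Theory} 137, 580--609.
\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2016). A duality-based unified approach to Bayesian mechanism design. \textit{Proceedings of STOC 2016}. Full version: arXiv:1812.01577.
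\item Elkind, E. (2007). Designing and learning optimal finite support auctions. \textit{Proceedings of SODA 2007}.
\item Francetich, A. and B. C. Schipper (2025a). Screening with discrete types and discrete contracts. arXiv:2510.20921. Numbering refers to the version dated October 6, 2026.
\item Francetich, A. and B. C. Schipper (2025b). Rationalizable screening and disclosure under unawareness. arXiv:2510.20918.
\item Giannakopoulos, Y. and J. Hahn (2024). Discrete single-parameter optimal auction design. arXiv:2406.08125.
\item Goldman, M. B., H. E. Leland, and D. S. Sibley (1984). Optimal nonuniform prices. \textit{Review of Economic Studies} 51, 305--319.
\item Malakhov, A. and R. V. Vohra (2004). Single and multi-dimensional optimal auctions: A network approach. Discussion paper, Northwestern University.
\item Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research} 6, 58--73.
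\item Wilson, R. B. (1993). \textit{Nonlinear Pricing}. Oxford University Press.
\end{list}

\end{document}
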